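# Exact No-Free-Lunch Theorems for Tensor-Network Machine Learning with Finitely Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing no-free-lunch theorems for tensor-network machine learning assume exact training labels. A quantum label, however, comes in finitely many copies and must be measured. We solve this finite-copy problem for an unknown unitary on $n$ qudits, exactly in the limit of large $N=d^n$ and allowing arbitrary collective measurements. We first prove that every training set of $m$ examples, entangled with reference systems or not, leaves an average risk of at least $1-f(m/N^2)^2$, where $f$ is an explicit elliptic integral. We then prove that single copies of random tensor-network states attain this bound, for every lattice and every bond dimension. Random product states are therefore as good as maximally entangled data. We also obtain the exact risk when a smaller set of states is used repeatedly. Finally, we show that $N\log^4N$ examples suffice to prepare the label of one new input, although learning a model takes order $N^2$.

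---

Tensor networks (TNs) supply both data encodings and variational models for machine learning [1,2], and their trainability has been analyzed rigorously [3]. A basic question is how much data a TN-based model needs, and how the answer depends on the geometry and bond dimension of the network.

No-free-lunch (NFL) theorems address this question by averaging over all targets [4]. For a unitary in dimension $N$, exact labels on $t\le N$ generic states leave a risk of about $1-(t/N)^2$ [5], and entangled data reduce the number of states required [6]. Wu, Ye, Deng and Yu [7] brought this problem to matrix product states (MPS) and projected entangled-pair states (PEPS). They derived risk bounds for exact labels and $t=d^n-d^{n-k}$, taking the unlearned subspace to be a subsystem, and proposed including finite measurement budgets.

Less is known about finite budgets. Wang et al. [8] proved Fano-type bounds for single-copy measurements and asked whether entangled data help once the measurement is entangled too. The order of the query complexity of a unitary is known [9,10], and sharp asymptotics exist for maximally entangled probes in fixed dimension [11]. These results do not determine the risk as a function of the amount of data in a large system.

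There are two obstacles. A lower bound must cover every training set and every collective measurement, with no symmetry of the inputs to rely on. A matching learner must recover the relative phases of labels that it sees only once and that are almost orthogonal. We overcome the first with a resolvent identity for sums of swap operators, and the second with an entropy argument for randomly shuffled states.

***Learning from finitely many copies.***— Let $N=d^n$ with $d\ge2$. A training set is a list $\mathcal S=(\psi_1,\dots,\psi_m)$ of unit vectors. Each lives on $\mathbb C^N$, possibly together with its own reference system. Repetitions are allowed, so $m$ counts all uses of the target unitary $M$. The learner knows $\mathcal S$ and receives

$$\Psi_M=\bigotimes_{j=1}^m(M\otimes 1)\psi_j .$$

It performs any measurement and outputs a unitary $P$. As in Ref. [7], the risk is the mean squared trace distance on a test ensemble $\mu$ of normalized states,

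$$R_M(P)=1-\mathbb E_{x\sim\mu}\,|\langle x|P^\dagger M|x\rangle|^2 .\tag{1}$$

We average it over Haar-random $M$ and over the outcome. The infimum of this average over all learners is denoted $R^*(\mathcal S)$.

We call $\mu$ *isotropic* if $\mathbb E|x\rangle\langle x|=1/N$. We call it *locally invariant* if the law of $|x\rangle\langle x|$ is unchanged by single-qudit unitaries, which implies isotropy. The normalized unitary-embedded MPS and PEPS of Ref. [7] are locally invariant, since a Haar-random tensor absorbs any unitary on its physical leg. So are their analogues on every graph with any bond dimensions, Gaussian TNs, random product states and Haar-random states.

***Arbitrary training sets.***— Our first result is a universal lower bound. Define

$$f(\gamma)=\frac{2\sqrt\gamma}{\pi}\int_0^\pi\frac{\sin^2\theta\;d\theta}{\sqrt{1+\gamma+2\sqrt\gamma\cos\theta}} .\tag{2}$$

**Theorem 1.** *There is a sequence $\varepsilon_N\to0$ such that, for every $m$, every training set of size $m$ and every isotropic test ensemble,*

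$$R^*(\mathcal S)\ \ge\ 1-f(m/N^2)^2-\varepsilon_N .\tag{3}$$

*Proof outline.* Every learner defines a wave function for its error $P^\dagger M$. Two Cauchy–Schwarz inequalities bound each column of the mean error. They depend on the learner in opposite directions, so together they give a bound involving only the training set. This bound is largest when the inputs average to the maximally mixed state. Section SI of the Supplemental Materials contains the full proof. ∎

The limiting risk $1-f(\gamma)^2$ behaves as $1-\gamma$ for small $\gamma$. It equals $1-64/(9\pi^2)\approx0.28$ at $\gamma=1$, and decays as $1/(4\gamma)$. This tail agrees with the fixed-dimension error of standard port-based teleportation [12]. The bound also holds for mixed inputs and noisy labels, since purifying the inputs and removing the noise can only help.

***Tensor-network training sets.***— The optimal risk for TN data is a functional of a spectral distribution. For a probability measure $\nu$ on $[0,\infty)$ and $y>0$, let $v_\nu(y)$ be the positive solution of

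$$v-\int\frac{v}{a+v}\,d\nu(a)=y .\tag{4}$$

Set

$$h_\nu(a)=\frac1\pi\int_0^\infty\frac{\sqrt a}{a+v_\nu(y)}\,\frac{dy}{\sqrt y},\qquad \Phi(\nu)=\int h_\nu\,d\nu .\tag{5}$$

For a point mass, $\Phi(\delta_\gamma)=f(\gamma)$. Let $\nu_{\alpha,\gamma}$ be the law of $\gamma\xi/\alpha$, where $\xi$ has the Marchenko–Pastur law

$$(1-\alpha)_+\,\delta_0+\frac{\sqrt{(\xi_+-\xi)(\xi-\xi_-)}}{2\pi\xi}\,d\xi,\qquad \xi_\pm=(1\pm\sqrt\alpha)^2 .$$

Put $\nu_{\infty,\gamma}=\delta_\gamma$.

**Theorem 2.** *Let $\mu$ be locally invariant, with arbitrary dependence on $N$. Let $\mathcal S$ consist of $t$ independent samples from $\mu$, each used $\ell\ge1$ times. If $t\ell/N^2\to\gamma\in(0,\infty)$ and $t/N\to\alpha\in(0,\infty]$, then*

$$R^*(\mathcal S)\ \longrightarrow\ 1-\Phi(\nu_{\alpha,\gamma})^2\tag{6}$$

*in probability. In particular, single copies ($\ell=1$) attain the bound (3).*

*Proof outline.* The learner discards a vanishing fraction of the examples and applies the covariant measurement of Ref. [13] to the rest. This is optimal provided a random shuffle of the inputs does not reveal which one was left out. We show that this holds whenever the overlap graph of the inputs is well connected. Local invariance gives both this connectivity and the Marchenko–Pastur spectrum. Section SII contains the full proof. ∎

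Theorems 1 and 2 determine the sample complexity including its constant. Reaching risk $r\in(0,1)$ takes $(\gamma_r+o(1))\,d^{2n}$ examples, where $f(\gamma_r)^2=1-r$.

Neither the bond dimension nor the geometry affects the limiting curve. Risks on different locally invariant test ensembles were known to agree within constant factors [15]. Here the optimal risks coincide at every data budget.

Entanglement with a reference gives no advantage either, since Theorem 1 covers entangled data and product states attain it. For the risk (1), this answers the question of Ref. [8] in the negative.

What does matter is the number of distinct states. For finite $\alpha$, the risk (6) is strictly above (3). As $\gamma\to\infty$ at fixed $\alpha$, the bounds $\sqrt{a/(a+1)}\le h_\nu(a)\le1$ and $h_\nu(0)=0$ reduce it to the exact-label curve $1-\min(\alpha,1)^2$ of Ref. [5].

***Prediction without a model.***— The cost $N^2$ comes from having to output a model. A learner that stores its examples until the test input is announced needs far fewer.

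**Theorem 3.** *Let $x,x_1,\dots,x_m$ be independent samples from a locally invariant ensemble, with $m=\lceil N\log^4N\rceil$. There is a channel, depending on these vectors but not on $M$, that maps $\bigotimes_jM|x_j\rangle$ to a state whose expected fidelity with $M|x\rangle$ is $1-o(1)$, for every $M$. If instead $m=o(N)$, every such channel has fidelity $o(1)$ on average over $M$.*

*Proof outline.* Shuffle all but one of the $m+1$ inputs. The result barely depends on whether $x$ or $x_1$ is missing. Hence a single channel trades the label of $x_1$ for that of $x$, whatever $M$ is. See Sec. SII D. ∎

The quantum emulator of Ref. [16] solves a related task with unknown inputs and many copies of each example. Theorem 3 uses known inputs and one copy of each label.

***Discussion.***— The results are information-theoretic, and we make no claim that the optimal measurement is efficient. The inputs are fixed in advance and are not entangled across different uses of $M$. Sequential queries and jointly entangled probes form a stronger access model, with Heisenberg scaling [10,14]. The exact curves for noisy labels and for single-copy measurements are not determined here.

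In summary, the finite-copy NFL problem has an exact solution in large dimension. One curve bounds all training sets, and random TN states of any geometry attain it.

---

# Supplemental Materials

We write $\tau=\mathrm{tr}/N$ and $\langle A,B\rangle_\tau=\tau(A^\dagger B)$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ are the operator norm and the unnormalized trace and Frobenius norms. Logarithms are natural.

Let $\phi_j$ be the reduced state of $\psi_j$ on $\mathbb C^N$. The *data matrix* is

$$s=\frac1N\sum_j\phi_j,\qquad \tau(s)=\frac m{N^2}.$$

We work in an eigenbasis $e_i$ of $s$, with eigenvalues $s_i$ and empirical spectral distribution $\nu_s$. We abbreviate $v=v_{\nu_s}(y)$ and $h_i=h_{\nu_s}(s_i)$.

We assume $m\le\gamma_0N^2$ for a constant $\gamma_0$. Integrals over $y$ are cut off to $[\epsilon,1/\epsilon]$, and we send $N\to\infty$ before $\epsilon\to0$. Estimates in $N$ may depend on $\gamma_0$ and $\epsilon$. They are uniform in $y\in[\epsilon,1/\epsilon]$, the training set, the learner and the ensemble.

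## SI. No-free-lunch theory for arbitrary training sets

### A. The risk function

For an isotropic ensemble, define

$$\mathcal F(A)=\mathbb E_x|\langle x|A|x\rangle|^2=\langle A,\mathcal KA\rangle_\tau,\qquad \mathcal KA=N\,\mathbb E_x\,\langle x|A|x\rangle\,|x\rangle\langle x| .$$

This moment operator also appears in Ref. [15]. Since $\mathcal F(A)\le\mathbb E\|Ax\|^2=\tau(A^\dagger A)$, we have $\mathcal K\le1$. Altogether,

$$0\le\mathcal K\le1,\qquad \mathcal K1=1,\qquad \mathrm{Tr}\,\mathcal K=N .\tag{S1}$$

The risk is $1-\mathcal F(W)$, where $W=P^\dagger M$. We will often use

$$u^{-1/2}=\frac1\pi\int_0^\infty\frac1{u+y}\,\frac{dy}{\sqrt y}.\tag{S2}$$

**Lemma S1.** *Let $\nu$ have mean $\gamma\le\gamma_0$. Let $h_\nu^\epsilon$ be the integral in (5) restricted to $[\epsilon,1/\epsilon]$.*

*(a) Equation (4) has a unique positive solution, with $y\le v_\nu\le y+1$ and $0\le yv_\nu'\le v_\nu$.*

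*(b) $\int(h_\nu-h_\nu^\epsilon)\,d\nu\le(1+\sqrt{\gamma_0})\sqrt\epsilon$. On measures of mean at most $\gamma_0$, $\Phi$ is uniformly continuous for weak convergence.*

*(c) $\int h_\nu^2\,d\nu\le\Phi(\delta_\gamma)^2=f(\gamma)^2$, with strict inequality unless $\nu=\delta_\gamma$.*

*Proof.* (a) The left side of (4) is

$$Y_\nu(v)=v-1+\int\frac a{a+v}\,d\nu .$$

It is convex and lies between $v-1$ and $v$. Its inverse on positive values is therefore unique, increasing and concave, which gives the claims.

(b) By (4), $\int(a+v_\nu)^{-1}d\nu<1$. Cauchy–Schwarz then gives

$$\int\frac{\sqrt a}{a+v_\nu}\,d\nu\le\min\Big(1,\frac{\sqrt{\gamma_0}}{y}\Big).$$

Integrating proves the tail bound. Under weak convergence $v_\nu$ converges pointwise, so the bounded continuous functions $h_\nu^\epsilon$ converge uniformly. Hence $\Phi$ is continuous on a weakly compact set.

(c) For $\nu=\delta_\gamma$, the function $g=1/(\gamma+v_\nu)$ solves $\gamma g^2-(y+1+\gamma)g+1=0$ and vanishes at infinity. It is thus the mean of $(u+y)^{-1}$ under the semicircle law of mean $1+\gamma$ and variance $\gamma$. Now (S2) gives $\Phi(\delta_\gamma)=f(\gamma)$.

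For general $\nu$, Jensen's inequality gives $Y_\nu\le Y_{\delta_\gamma}$, strictly unless $\nu=\delta_\gamma$. So $v_\nu\ge v_{\delta_\gamma}$ and $h_\nu\le h_{\delta_\gamma}$. By Jensen's inequality again, it remains to show that $h_{\delta_\gamma}^2$ is concave.

Put $I_p=\int_0^\infty[a+v_{\delta_\gamma}(x^2)]^{-p}dx$, so that $h_{\delta_\gamma}^2=4aI_1^2/\pi^2$. Integration by parts and $yv'\le v$ give $I_p\le2p(I_p-aI_{p+1})$. Thus $aI_2\le I_1/2$ and $aI_3\le3I_2/4$, and

$$(aI_1^2)''=-4I_1I_2+2aI_2^2+4aI_1I_3\le0\qquad(a>0).$$

The value $h_{\delta_\gamma}(0)=0$ preserves concavity at the endpoint. ∎

### B. The swap resolvent

Consider a polynomial unitary representation of $U(N)$. Let $r_{ab}$ be the generator corresponding to the matrix unit $E_{ab}$. Adjoin an auxiliary copy of $\mathbb C^N$ and define

$$J=\frac1N\sum_{a,b}E_{ab}\otimes r_{ba},\qquad G=(y+1+J)^{-1}.$$

We regard these as matrices with operator entries. The transpose $T$ and the normalized trace $\tau$ act on the auxiliary factor.

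On $(\mathbb C^N)^{\otimes m}$ we have $J=N^{-1}\sum_jS_j$, where $S_j$ swaps the auxiliary space with register $j$. The eigenvalues of $\sum_jS_j$ are contents of boxes in Young diagrams with at most $N$ rows, so $1+J>0$. Also $J^T\ge0$, since it is a sum of projectors. Both facts pass to every polynomial representation.

The next identity is a form of the quantum Liouville formula [17].

**Lemma S2.** *The operator $V=y(1-\tau G)^{-1}$ is a scalar in $[y,y+1]$ on each isotypic component, and*

$$J^T(y+J^T)^{-1}=1-VG^T .\tag{S3}$$

*In particular, $\tau(1+J)^{-1}\le1$.*

*Proof.* The operator $G$ commutes with $E_{ab}\otimes1+1\otimes r_{ab}$. So $\tau G$ is central, and

$$\sum_b[r_{ab},G_{cb}]=NG_{ca}-N\delta_{ca}\,\tau G .$$

It follows that

$$(J^TG^T)_{ac}=\frac1N\sum_br_{ab}G_{cb}=(GJ+G)_{ca}-\delta_{ca}\,\tau G .$$

Hence $(y+J^T)G^T=1-\tau G$. Solving for $G^T$ and applying $\tau$ gives $(1-\tau G)^{-1}=1+\tau(y+J^T)^{-1}$. This proves the range of $V$ and (S3). The last claim is the limit $y\downarrow0$ of $\tau G<1$. ∎

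In invariant states, the spectrum of $J$ is described by free probability [18]. We need a version for arbitrary product states.

**Lemma S3.** *For $\Psi=\bigotimes_j\psi_j$,*

$$\frac1N\sum_i\Big\|\Big(G_{ii}-\frac1{s_i+v}\Big)\Psi\Big\|^2+\|(V-v)\Psi\|^2=O(N^{-1/4}).$$

*Proof.* Let $\langle\cdot\rangle$ denote the expectation in $\Psi$, so that $\langle G\rangle$ is an $N\times N$ matrix.

*Fluctuations.* Let $G_j$ be the resolvent with $S_j$ omitted, and put $G_j'=S_jG_jS_j$. The operator $G_j'$ is a function of permutations of the data registers, so it commutes with $G$. Thus

$$G-G_j=-N^{-1}GS_jG_j=-N^{-1}G_j'GS_j .$$

For a matrix $X$ on the auxiliary space, $\tau(XG_jS_j)=N^{-1}S_jXG_jS_j$. Replacing $G_j$ by $G$ on the left costs $O(\|X\|/N)$. Therefore

$$\|\tau(XG)-\tau(XG_j)\|=O(\|X\|/N^2).$$

The operator $\tau(XG_j)$ does not act on register $j$. Since $1-|\Psi\rangle\langle\Psi|\le\sum_j(1-|\psi_j\rangle\langle\psi_j|)$, we obtain

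$$\big\|\big(\tau(XG)-\tau(X\langle G\rangle)\big)\Psi\big\|=O(\|X\|/N).\tag{S4}$$

Averaging its square over diagonal sign matrices $X$ gives

$$\sum_i\|(G_{ii}-\langle G_{ii}\rangle)\Psi\|^2=O(1).\tag{S5}$$

*Equation for the mean.* Start from $(y+1)G+N^{-1}\sum_jS_jG=1$ and insert

$$S_jG=S_jG_j-N^{-1}G_j'G_j+O(N^{-2}).$$

Taking the expectation on register $j$ first gives

$$\langle S_jG_j\rangle=\phi_j\langle G_j\rangle,\qquad \langle G_j'G_j\rangle=\langle N\tau(\phi_jG_j)\,G_j\rangle .$$

Replacing $G_j$ by $G$ costs $O(1/N)$, in trace norm for the first expression and in operator norm for the second. Hence

$$(y+1+s)\langle G\rangle-\langle\tau(sG)\,G\rangle=1+\mathcal E,\qquad \tau|\mathcal E|=O(1/N).\tag{S6}$$

Note that $\|\tau(sG)\|\le\gamma_0/y$. Let $\Pi$ project onto the eigenvalues $s_i>\sqrt N$, so that $\tau\Pi=O(N^{-1/2})$. Tracing (S6) against $\Pi$ shows that the bounded positive operator $\tau(\Pi sG)$ has expectation $O(N^{-1/2})$. Combining this with (S4) for $X=(1-\Pi)s$ gives

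$$\|(\tau(sG)-\zeta)\Psi\|=O(N^{-1/4}),\qquad \zeta=\tau(s\langle G\rangle).$$

With $w=y+1-\zeta$, Eq. (S6) becomes

$$(s+w)\langle G\rangle=1+\mathcal E',\qquad \tau|\mathcal E'|=O(N^{-1/4}).$$

*Solution.* The normalized trace of this equation reads $w(1-\tau\langle G\rangle)=y+O(N^{-1/4})$. Lemma S2 gives $0<1-\tau\langle G\rangle\le1$, so $w\ge y-o(1)$. We may therefore invert $s+w$:

$$\tau|\langle G\rangle-(s+w)^{-1}|=O(N^{-1/4}).$$

Consequently $Y_{\nu_s}(w)=y+O(N^{-1/4})$, and Lemma S1(a) gives $w=v+O(N^{-1/4})$. Together with (S5), this bounds the first term in the lemma.

The second follows from $V=y/(1-\tau G)$ and $v=y/(1-\tau(s+v)^{-1})$, whose denominators are at least $y/(y+1)$. ∎

### C. A bound on each column of the error

Let $\mathcal H\subset L^2(U(N))$ be the closure of the polynomials in the entries $W_{ab}$. Right translations act on it with generators $r_{ab}=\sum_cW_{ca}\partial_{cb}$. Define $J$, $G$ and $V$ from this representation.

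The matrix $W$ of multiplication operators is an isometry on $\mathbb C^N\otimes\mathcal H$. Put

$$Z_y=W\,\frac{\sqrt{1+J}}{y+1+J}.$$

**Lemma S4.** *Let $\chi$ be a unit vector in $\mathcal H\otimes\mathcal A$, for any ancilla $\mathcal A$. Put $g_i=\langle G_{ii}\rangle_\chi$ and $\delta=\|(V-v)\chi\|$. Then*

$$\|\langle Z_y\rangle_\chi\,e_i\|^2\le g_i(1-vg_i)+\delta/y^2 .$$

*Proof.* Define $(\Theta\chi)(W)=\chi(W^T)$. This unitary preserves each Peter–Weyl component, because the representations $\pi(W)$ and $\pi(W^T)^T$ have the same character. It therefore commutes with $V$ and with the Casimir operator

$$C=\frac1{2N}\sum_{a,b}r_{ab}r_{ba}+\frac12\sum_ar_{aa}.$$

Let $\hat J=\Theta J\Theta$ and $\hat G=\Theta G\Theta$. Direct differentiation gives

$$W(1+J)=\hat J^TW=[C,W].\tag{S7}$$

Indeed, each has $(a,b)$ entry $W_{ab}+N^{-1}\sum_{c,e}W_{ac}W_{eb}\partial_{ec}$.

By (S7) and (S3), $Z_y=(1-V\hat G^T)^{1/2}\,W\,G^{1/2}$. Cauchy–Schwarz gives

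$$|\langle(Z_y)_{ai}\rangle_\chi|^2\le\langle1-V\hat G_{aa}\rangle_\chi\,\langle G_{ii}\rangle_\chi .\tag{S8}$$

Since $C$ commutes with $J$, the matrix $W(1+J)^p$ is the $p$-fold commutator of $C$ with $W$. In each degree, $Z_y$ is a finite linear combination of these matrices. Hence $\Theta(Z_y)_{ia}\Theta=(Z_y)_{ai}$. Applying (S8) to $\Theta\chi$, with the indices exchanged, gives

$$|\langle(Z_y)_{ai}\rangle_\chi|^2\le\langle1-VG_{ii}\rangle_\chi\,\langle\hat G_{aa}\rangle_\chi .\tag{S9}$$

Use (S8) if $\langle\hat G_{aa}\rangle_\chi\ge g_i$, and (S9) otherwise. In both cases the right side is at most $g_i(1-vg_i+\delta/y)$.

Finally, a left translation of $\chi$ leaves $g_i$ and $\delta$ unchanged and turns $e_a$ into an arbitrary unit vector. ∎

### D. Average risk

**Proposition S1.** *For every training set and every isotropic test ensemble,*

$$1-R^*(\mathcal S)\le\max\big\{\mathcal F(A):\ \|A\|\le1,\ \|Ae_i\|\le h_i\text{ for all }i\big\}+o(1).$$

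*Proof.* By discretizing the output, we may assume a finite measurement $\{F_a\}$ with outputs $P_a$. Define

$$\psi(W)=\bigoplus_a\sqrt{F_a}\,\Psi_{P_aW}.$$

Then $\|\psi(W)\|^2$ is the density of the error $W=P^\dagger M$, and

$$\int\langle\psi(W),\psi(WU)\rangle\,dW=\prod_j\mathrm{tr}(\phi_jU).\tag{S10}$$

*Side information.* We condition on a weak observation of $W$, as in pinning arguments [19]. Let $\Pi$ project onto the eigenvalues of $\mathcal K$ above $N^{-1/4}$. By (S1), its rank is at most $N^{5/4}$. Let

$$z=N^{3/4}\,\Pi W+\text{(a standard complex Gaussian vector in the range of }\Pi),$$

and put $\bar W_z=\mathbb E[W\mid z]$. Comparing with the estimate $N^{-3/4}z$ gives $\mathbb E\|\Pi(W-\bar W_z)\|_\tau^2\le N^{-1/4}$. Therefore

$$\mathbb E\mathcal F(W)=\mathbb E\mathcal F(\bar W_z)+\mathbb E\mathcal F(W-\bar W_z)\le\mathbb E\mathcal F(\bar W_z)+2N^{-1/4}.\tag{S11}$$

We realize this conditioning within $\mathcal H$. Regard $W$ as a unit vector for $\langle\cdot,\cdot\rangle_\tau$, and let $\tilde\psi(W)$ be $\psi(W)$ tensored with the coherent state of amplitude $N^{3/4}W$. Heterodyne measurement of the modes in the range of $\Pi$ produces exactly the variable $z$. It leaves a unit vector $\chi_z\in\mathcal H\otimes\mathcal A$ with $\langle W\rangle_{\chi_z}=\bar W_z$.

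The coherent state contains a Poisson number $p$ of quanta, with mean $N^{3/2}$. In the $p$-quantum sector, (S10) acquires a factor $\tau(U)^p$. The result is the characteristic function of $\Psi$ together with $p$ maximally entangled inputs, whose data matrix is $s+p/N^2$.

Vectors with equal characteristic functions are related by an isometry that intertwines the representations they generate. So Lemma S3 applies in every sector $p\le2N^{3/2}$. There the shift of $s$, and hence of $v$, is $O(N^{-1/2})$. The other sectors have total weight $o(1)$. Since the heterodyne measurement acts only on the ancilla,

$$\mathbb E_z\Big[\frac1N\sum_i\Big|\langle G_{ii}\rangle_{\chi_z}-\frac1{s_i+v}\Big|^2+\|(V-v)\chi_z\|^2\Big]=o(1).$$

*Columns.* At $g=1/(s_i+v)$ we have $g(1-vg)=s_i/(s_i+v)^2$. Lemma S4 thus yields

$$\mathbb E_z\frac1N\sum_i\Big(\|\langle Z_y\rangle_{\chi_z}e_i\|-\frac{\sqrt{s_i}}{s_i+v}\Big)_+=o(1).\tag{S12}$$

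By (S2),

$$W=\frac1\pi\int_\epsilon^{1/\epsilon}Z_y\,\frac{dy}{\sqrt y}+W\kappa(1+J),$$

for a function $\kappa\ge0$ with $\kappa(u)^2\le\epsilon(u+u^{-1})$. We know that $\tau(1+J)^{-1}\le1$, and $N^2\tau J$ is the polynomial degree. Hence

$$\mathbb E_z\frac1N\sum_i\|\langle W\kappa(1+J)\rangle_{\chi_z}e_i\|^2\le\epsilon\Big(2+\frac{m+N^{3/2}}{N^2}\Big).$$

Integrate (S12) over $y$ and let $\epsilon\to0$. This gives

$$\mathbb E_z\frac1N\sum_i\big(\|\bar W_ze_i\|-h_i\big)_+=o(1).$$

Now shorten each column of $\bar W_z$ to length at most $h_i$. This multiplies the contraction $\bar W_z$ by a diagonal contraction, and by (S1) it changes $\mathbb E\mathcal F$ by $o(1)$. Equation (S11) completes the proof. ∎

**Proof of Theorem 1.** Every matrix in Proposition S1 satisfies

$$\mathcal F(A)\le\tau(A^\dagger A)\le\int h_{\nu_s}^2\,d\nu_s\le f(m/N^2)^2,$$

by (S1) and Lemma S1(c). This proves (3) uniformly for $m\le\gamma_0N^2$.

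For larger $m$, Jensen's inequality in the semicircle representation gives $1-f(m/N^2)^2\le1/(1+\gamma_0)$. Since $\gamma_0$ is arbitrary, the bound is uniform in $m$. ∎

## SII. Optimal learning from tensor-network data

In this section the inputs are pure states $\phi_j=|x_j\rangle\langle x_j|$ without references. For a set $K$ of $k$ indices, let $\rho_K$ be $\bigotimes_{j\in K}\phi_j$ averaged over all orderings. Its marginals on one register and on $k-1$ registers are

$$\bar\phi_K=\frac1k\sum_{j\in K}\phi_j,\qquad \rho_K'=\frac1k\sum_{j\in K}\rho_{K\setminus j}.$$

Moreover,

$$\rho_K=\frac1k\sum_{j\in K}\rho_{K\setminus j}\otimes\phi_j .\tag{S13}$$

### A. The measurement

**Lemma S5.** *Suppose $\|\rho_K-\rho_K'\otimes\bar\phi_K\|_1=o(1)$, and let $s$ be the data matrix of $K$. Then some learner using only $K$ has risk at most $1-\Phi(\nu_s)^2+o(1)$, for every $M$ and every isotropic test ensemble.*

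*Proof.* In the Schur–Weyl decomposition of $(\mathbb C^N)^{\otimes k}$, let $d_\lambda$ and $n_\lambda$ be the dimensions of the irreducible representations of $U(N)$ and of the symmetric group. Let $\Omega_k$ equal $d_\lambda/n_\lambda$ on the block $\lambda$. For a permutation-invariant operator $X$, set

$$\omega_X(W)=\mathrm{tr}\big(X\,\Omega_k^{1/2}\,W^{\otimes k}\big).$$

Schur orthogonality gives $\langle\omega_X,\omega_{X'}\rangle_{L^2}=\mathrm{tr}(X^\dagger X')$.

Write $\rho=\rho_K$ and $\rho'=\rho_K'$. The functions $P\mapsto\omega_{\sqrt\rho}(P^\dagger M)$, indexed by $M$, have inner products $\prod_{j\in K}\mathrm{tr}(\phi_jM^\dagger M')$. These are also the inner products of the label states. So there is an isometry, independent of $M$ (compare Ref. [20]),

$$\mathcal U_K:\ \bigotimes_{j\in K}M|x_j\rangle\ \longmapsto\ \big(P\mapsto\omega_{\sqrt{\rho_K}}(P^\dagger M)\big).\tag{S14}$$

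The learner applies it and measures $P$. Its error has density $|\omega_{\sqrt\rho}(W)|^2$. By (S1) and Cauchy–Schwarz,

$$\mathbb E\mathcal F(W)\ge\mathbb E|\tau W|^2\ge|c|^2,\qquad c=\langle\omega_{\sqrt\rho},\,\tau(W)\,\omega_{\sqrt{\rho'}}\rangle .$$

The hook-content formula reads $d_\lambda/n_\lambda=\prod_{\square\in\lambda}(N+\mathrm{content}\,\square)/k!$. Hence

$$\Omega_k=\frac Nk\,(\Omega_{k-1}\otimes1)(1+J),$$

where register $k$ serves as the auxiliary space of $J$.

The function $\mathrm{tr}(W)\,\omega_{\sqrt{\rho'}}$ equals $\omega_X$, where $X$ is the permutation average of $(\sqrt{\rho'}\,\Omega_{k-1}^{1/2}\otimes1)\,\Omega_k^{-1/2}$. Therefore

$$c=\frac{\sqrt k}{N^{3/2}}\,\mathrm{tr}\big[\sqrt\rho\,(\sqrt{\rho'}\otimes1)\,(1+J)^{-1/2}\big].$$

Because $J$ commutes with $\rho$, this trace can only decrease when we replace $(1+J)^{-1/2}$ by the smaller bounded operator

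$$Q=\frac1\pi\int_\epsilon^{1/\epsilon}G\,\frac{dy}{\sqrt y}.$$

The Powers–Størmer inequality $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_1$ then lets us replace $\sqrt\rho$ by $\sqrt{\rho'}\otimes\bar\phi_K^{1/2}$. The cost is $o(1)$, since $\|\sqrt{\rho'}\otimes1\|_F=\sqrt N$ and $k\le\gamma_0N^2$. Thus

$$c\ge N^{-1}\,\mathrm{tr}\big[(\rho'\otimes\sqrt s)\,Q\big]-o(1).$$

The state $\rho'$ is a mixture of product states, each lacking one input. Their ordering is irrelevant to $Q$, and restoring the missing input changes $G$ by $O(1/N)$. Lemma S3 evaluates the right side as $\int h^\epsilon_{\nu_s}d\nu_s-o(1)$. Lemma S1(b) finishes the proof. ∎

### B. Shuffled training sets

Let $\Gamma_{ij}=\langle x_i|x_j\rangle$ be the Gram matrix. For vectors $u_1,\dots,u_m$ in a real Hilbert space, define

$$\mathcal D(u)=\frac1{m\|\Gamma\|}\sum_{i,j}|\Gamma_{ij}|^2\|u_i-u_j\|^2,\qquad \mathrm{Var}(u)=\frac1{2m^2}\sum_{i,j}\|u_i-u_j\|^2 .$$

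Given $K$, define Hermitian matrices, equipped with the Frobenius norm, by

$$u_j^K=\Big(\frac{\rho_{K\setminus j}+\rho_K'}2\Big)^{1/2}\quad(j\in K),\qquad u_j^K=0\quad(j\notin K).$$

They have norm at most one. For $i,j\in K$,

$$\|\rho_{K\setminus i}-\rho_{K\setminus j}\|_1\le4\|u_i^K-u_j^K\|_F .\tag{S15}$$

Classical shuffled distributions are studied in Ref. [21] by means of permanents. We use a chain rule instead, as in information-theoretic de Finetti theorems [22]. We also need the following result.

**Recovery theorem** [23]. *For a tripartite state $\sigma_{ABE}$,*

$$\|\sigma_{ABE}-\mathcal R(\sigma_{BE})\|_1\le2\sqrt{I(A:E|B)},$$

*where*

$$\mathcal R(X)=\int\beta(\theta)\,\sigma_{AB}^{z}\,\sigma_B^{-z}\,X\,\sigma_B^{-\bar z}\,\sigma_{AB}^{\bar z}\,d\theta,\qquad z=\frac{1+i\theta}2,$$

*and $\beta(\theta)=\frac\pi2(1+\cosh\pi\theta)^{-1}$ is an even probability density.*

**Lemma S6.** *Take any $m\ge4$ pure states with $\delta:=(N/m)^{1/3}\log m\le1/2$. There is a set $K$ with $|K|\ge(1-\delta)m$ and $\mathcal D(u^K)\le8\delta$.*

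*Proof. Choice of $K$.* Let $H$ be the von Neumann entropy, and set

$$\Delta_K=H(\rho_K)-H(\bar\phi_K)-\frac1k\sum_{j\in K}H(\rho_{K\setminus j}).$$

By (S13), this equals $I(A:E|B)\ge0$ in the state

$$\sigma=\frac1k\sum_{j\in K}|j\rangle\langle j|_A\otimes(\phi_j)_B\otimes(\rho_{K\setminus j})_E .$$

Let $\mathbb E_k$ average over all $k$-element sets, and put $\bar\phi=\bar\phi_{[m]}$. Telescoping and subadditivity give

$$\sum_{k=1}^m\mathbb E_k\Delta_K=H(\rho_{[m]})-\sum_k\mathbb E_kH(\bar\phi_K)\le\sum_k\mathbb E_kD(\bar\phi_K\|\bar\phi).$$

The relative entropy is at most $\mathrm{tr}[(\bar\phi_K-\bar\phi)^2\bar\phi^{-1}]$. By the variance bound for sampling without replacement, its mean is at most

$$\frac1{km}\sum_j\mathrm{tr}(\phi_j\bar\phi^{-1})\le\frac Nk .$$

The sum is thus at most $2N\log m$. So some $K$ with $k\ge(1-\delta)m$ has

$$\Delta_K\le\frac{2N\log m}{\delta m}=\frac{2\delta^2}{\log^2m}.$$

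*Recovery.* Write $\rho_j=\rho_{K\setminus j}$, and let $\Gamma_K$ be the Gram matrix of $K$. The recovery map sends $\phi_j$ to $\sum_ip_{ij}|i\rangle\langle i|\otimes\phi_i$, where

$$p_{ij}=\int\beta(\theta)\,\big|(\Gamma_K^{\bar z})_{ij}\big|^2\,d\theta .$$

This matrix is symmetric and stochastic. The recovery theorem gives

$$\sum_i\Big\|\rho_i-\sum_jp_{ij}\rho_j\Big\|_1\le2k\sqrt{\Delta_K}.$$

Put $\tilde\rho_i=(u_i^K)^2$ and $L_i=\log\tilde\rho_i-\log\rho_K'$, on the support of $\rho_K'$. Since $\rho_K'/2\le\tilde\rho_i\le k\rho_K'$, operator monotonicity gives $\|L_i\|\le\log k$.

We also have $D(\tilde\rho_i\|\tilde\rho_j)\ge-2\log\mathrm{tr}(u_i^Ku_j^K)\ge\|u_i^K-u_j^K\|_F^2$. Therefore

$$\begin{aligned}\sum_{i,j}p_{ij}\|u_i^K-u_j^K\|_F^2&\le\frac12\sum_{i,j}p_{ij}\,\mathrm{tr}\big[(\tilde\rho_i-\tilde\rho_j)(L_i-L_j)\big]\\&=\sum_i\mathrm{tr}\Big[\Big(\tilde\rho_i-\sum_jp_{ij}\tilde\rho_j\Big)L_i\Big]\le k\sqrt{\Delta_K}\,\log k .\end{aligned}$$

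*Comparison of weights.* For a real diagonal matrix $U$, the factorization $\Gamma_K=\Gamma_K^z\Gamma_K^{\bar z}$ gives

$$\|[\Gamma_K,U]\|_F\le2\|\Gamma\|^{1/2}\,\|[\Gamma_K^{\bar z},U]\|_F .$$

Apply this to each real coordinate of $u^K$, square, and integrate against $\beta$. Pairs inside $K$ then contribute at most $4\sqrt{\Delta_K}\log m\le6\delta$ to $\mathcal D(u^K)$. Since $\sum_j|\Gamma_{ij}|^2\le\|\Gamma\|$, the other pairs contribute at most $2\delta$. ∎

Call a sequence of training sets *connected* if $\mathrm{Var}(u)=o(1)$, uniformly over all $u$ with $\|u_j\|\le1$ and $\mathcal D(u)\le N^{-1/4}$.

**Proposition S2.** *For connected training sets with $m=\Theta(N^2)$ and any isotropic test ensemble,*

$$R^*(\mathcal S)\le1-\Phi(\nu_s)^2+o(1).$$

*Equality holds for the Haar test ensemble.*

*Proof.* Take $K$ from Lemma S6. Here $\delta=O(N^{-1/3}\log N)$, so $\mathrm{Var}(u^K)=o(1)$. By (S13) and (S15),

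$$\|\rho_K-\rho_K'\otimes\bar\phi_K\|_1\le\frac1{k^2}\sum_{i,j\in K}\|\rho_{K\setminus i}-\rho_{K\setminus j}\|_1=o(1).$$

So Lemma S5 applies. Discarding the other examples changes the data matrix by $O(\delta)$ in normalized trace norm, and hence changes $\Phi$ by $o(1)$.

For the Haar ensemble, every matrix in Proposition S1 obeys $\mathcal F(A)\le|\tau A|^2+1/N\le\Phi(\nu_s)^2+1/N$. ∎

Some connectivity is necessary, since orthogonal inputs reveal no relative phases [24].

### C. Random tensor-network states

From now on $\mu$ is locally invariant.

**Lemma S7.** *On traceless operators, $\mathcal K\le2/3$. For every unit vector $w$, $N^2\,\mathbb E_x|\langle w|x\rangle|^4\le N^{3/4}$.*

*Proof.* For a set $A$ of sites, let $\Pi_A$ project onto operators that are traceless on each site of $A$ and equal to the identity elsewhere. These spaces are inequivalent irreducible representations of $U(d)^n$. So $\mathcal K=\sum_Ac_A\Pi_A$.

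Put $L_A(w)=\|\Pi_A(N|w\rangle\langle w|)\|_\tau^2$. The sum $\sum_{A\subseteq B}L_A(w)$ equals $d^{|B|}$ times the purity of $w$ on $B$, and so is at most $d^{|B|}$. Thus

$$c_A(d^2-1)^{|A|}=\mathbb E_xL_A(x)\le d^{|A|}.$$

Hence $c_A\le q^{|A|}$ with $q=d/(d^2-1)\le2/3$.

Now let $B$ contain each site independently with probability $q$. Then

$$N^2\,\mathbb E_x|\langle w|x\rangle|^4=\sum_Ac_AL_A(w)\le\mathbb E_B\sum_{A\subseteq B}L_A(w)\le\Big(\frac{2d+1}{d+1}\Big)^n\le N^{3/4}.\quad∎$$

**Lemma S8.** *Take $t$ independent samples, each repeated $\ell$ times, with $\alpha_0N\le t\le\gamma_0N^2$ for a constant $\alpha_0>0$. With probability $1-o(1)$, all $u$ with $\|u_j\|\le1$ satisfy*

$$\mathrm{Var}(u)\le O\Big(1+\frac{N\log N}t\Big)\,\mathcal D(u)+o(1).$$

*In particular, the training set is connected.*

*Proof.* Choosing one copy of each state at random and averaging reduces the claim to $\ell=1$. We may take $t=2b$ even, since dropping a state changes the variance by $O(1/t)$.

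We use the matrix Chernoff bound [25]. Consider a sum of independent positive matrices of dimension $n'$, each of norm at most $L$, whose mean has norm at most $a$. For $a'>a$, the norm of the sum exceeds $a'$ with probability at most $n'[e^{a'-a}(a/a')^{a'}]^{1/L}$. Applied to $\sum_j\phi_j$, it gives

$$\|\Gamma\|\le e^2t/N+2\log N\tag{S16}$$

with probability at least $1-1/N$.

Let $\xi_j=N\phi_j-1$. These vectors are centered, and their covariance $\mathcal K_0$ is the traceless part of $\mathcal K$. Lemma S7 gives $\|\mathcal K_0\|\le2/3$ and $\langle\xi_j,\mathcal K_0\xi_j\rangle_\tau\le N^{3/4}$. For $i\le b<j$, define

$$B_{ij}=\frac{\langle\xi_i,\xi_j\rangle_\tau}b=\frac{N|\Gamma_{ij}|^2-1}b .$$

Each row sum, column sum and column norm of $B$ has second moment at most $N^{3/4}/b=O(N^{-1/4})$. Call a column *bad* if its squared norm exceeds $N^{-1/8}$. The following three statements hold with probability $1-o(1)$.

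First, the average absolute row and column sums are $o(1)$.

Second, at most $bN^{-1/16}$ columns are bad. By (S16), every column has $\sum_i|B_{ij}|=O(\log N)$. The bad columns thus have total absolute weight $o(b)$.

Third, the submatrix of good columns has norm at most $2/3+o(1)$. To see this, condition on $x_1,\dots,x_b$. The columns are then independent, and

$$\|\mathbb E\,BB^T\|=\Big\|\frac1b\sum_{i\le b}\mathcal K_0^{1/2}|\xi_i\rangle\langle\xi_i|\mathcal K_0^{1/2}\Big\| .$$

The sum on the right has independent terms of norm $O(N^{-1/4})$ and mean $\mathcal K_0^2$. The Chernoff bound makes its norm at most $4/9+o(1)$. A second application, to the outer products of the good columns, proves the statement.

Subtract from $u$ its mean, so that $\sum_j\|u_j\|^2=2b\,\mathrm{Var}(u)$ and $\|u_j\|\le2$. Summing over $i\le b<j$,

$$\frac N{b^2}\sum|\Gamma_{ij}|^2\|u_i-u_j\|^2=\frac1{b^2}\sum\|u_i-u_j\|^2+\frac1b\sum B_{ij}\|u_i-u_j\|^2 .$$

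The first term on the right is at least $2\,\mathrm{Var}(u)$. Expanding the square in the second and using the three statements shows that it is at least $-\frac43\mathrm{Var}(u)-o(1)$. The left side is $O(N\|\Gamma\|/t)\,\mathcal D(u)$, and (S16) finishes the proof. ∎

For product states with large local dimension, the Marchenko–Pastur law was obtained in Ref. [26]. We need the following version.

**Lemma S9.** *Let $t/N\to\alpha\in(0,\infty)$ and $\Sigma=\sum_{j\le t}\phi_j$. The spectral measure of $\Sigma$ in a fixed unit vector $w$ converges weakly in probability to the Marchenko–Pastur law, uniformly in $w$. So does its empirical spectral distribution.*

*Proof.* For $r>0$, let $Q=(\Sigma+r)^{-1}$, and let $Q_j$ omit $\phi_j$. Local invariance gives $\mathbb EQ=q\cdot1$ for a scalar $q>0$.

The Sherman–Morrison formula gives $|\langle w|Q-Q_j|w\rangle|\le|\langle w|Q_j|x_j\rangle|^2$. By the Efron–Stein inequality and Lemma S7,

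$$\mathrm{Var}\,\langle w|Q|w\rangle\le t\,r^{-4}N^{-5/4}\to0 .$$

The same holds for $Q_j$, whose mean differs by $O(1/N)$. By independence, $\langle x_j|Q_j|x_j\rangle-q\to0$ in probability. Take expectations in

$$1-r\,\tau Q=\frac1N\sum_j\frac{\langle x_j|Q_j|x_j\rangle}{1+\langle x_j|Q_j|x_j\rangle}.$$

This gives $1-rq=\alpha q/(1+q)+o(1)$. The unique positive solution of the limiting equation is the Marchenko–Pastur Stieltjes transform. Averaging over a basis proves the last claim. ∎

### D. Results

**Proof of Theorem 2.** The data matrix is $s=(\ell/N)\Sigma$. For finite $\alpha$, Lemma S9 gives $\nu_s\to\nu_{\alpha,\gamma}$. For $\alpha=\infty$, the same follows from

$$\mathbb E\,\tau\big[(s-\tau s)^2\big]\le(\tau s)^2\,N/t .$$

Write $\Phi=\Phi(\nu_{\alpha,\gamma})$. Lemma S8 and Proposition S2 give $R^*(\mathcal S)\le1-\Phi^2+o(1)$ with probability tending to one.

For $\alpha=\infty$, the matching lower bound is Theorem 1. For finite $\alpha$, let $h=h_{\nu_s}(s)$. Lemma S9 and the cutoff in Lemma S1(b) give

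$$\mathbb E_x\big|\langle x|h|x\rangle-\Phi\big|\to0$$

in probability. Here isotropy turns the cutoff error into the normalized trace bounded in Lemma S1(b).

For any $A$ in Proposition S1 and any $\eta>0$,

$$|\langle x|A|x\rangle|^2\le\langle x|A(h+\eta)^{-1}A^\dagger|x\rangle\;\langle x|h+\eta|x\rangle .$$

The first factor is at most $1/\eta$. Its mean over $x$ is

$$\frac1N\sum_i\frac{\|Ae_i\|^2}{h_i+\eta}\le\tau h=\Phi+o(1).$$

Hence $\mathcal F(A)\le\Phi(\Phi+\eta)+o(1)$, uniformly in $A$. Proposition S1 and $\eta\to0$ prove (6). ∎

**Proof of Theorem 3.** Put $x_0=x$ and apply Lemma S6 to the $m+1$ states. Here $\delta=O(\log^{-1/3}N)$. Choose $K$ uniformly among the sets that satisfy its conclusion. Lemma S8 gives $\mathrm{Var}(u^K)=o(1)$ with probability $1-o(1)$.

The states are exchangeable, and the choice of $K$ treats all indices alike. By (S15), with probability $1-o(1)$ both $0$ and $1$ lie in $K$ and

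$$\|\rho_{K\setminus0}-\rho_{K\setminus1}\|_1=o(1).$$

The learner holds the labels indexed by $K\setminus0$. It applies the isometry $\mathcal U_{K\setminus0}$ of (S14), followed by a channel that inverts $\mathcal U_{K\setminus1}$ on its range. For every $M$, the images of the two label states have overlap

$$\mathrm{tr}\big(\sqrt{\rho_{K\setminus0}}\,\sqrt{\rho_{K\setminus1}}\big)\ge1-\tfrac12\|\rho_{K\setminus0}-\rho_{K\setminus1}\|_1=1-o(1).$$

The output is therefore close to $\bigotimes_{j\in K\setminus1}M|x_j\rangle$, whose register $0$ holds $M|x\rangle$.

For the converse, reveal $M$ on the span of the inputs, and let $\Pi$ project onto that span. On the complement, $M$ remains Haar random. The conditional mean of $M|x\rangle\langle x|M^\dagger$ then has norm at most $\|\Pi x\|^2+1/(N-m)$. The average fidelity is thus at most $m/N+1/(N-m)$, which is $o(1)$ when $m=o(N)$. ∎
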